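\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On elementary proofs of two multidimensional generalized
Cram\'er-Rao inequalities for arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercher has given two generalized Cram\'er-Rao inequalities for an arbitrary
norm on $\R^n$. The first bounds a moment of the error of an estimator. The
second is a sharp inequality between the moment of order $\alpha$ of a density
and its generalized Fisher information, and was deduced from sharp
Gagliardo-Nirenberg inequalities. We obtain both from the product rule and the
scalar H\"older inequality. The first takes a few lines and no lemma. It holds
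wherever the bias can be differentiated under the integral sign, and almost
everywhere under a local integrability condition; examples show that some such
condition is needed. The second is proved in its whole range
$q>\max\{(n-1)/n,\,n/(n+\alpha)\}$, for a class containing all continuously
differentiable densities with finite moment and information. The only further
tools are elementary convexity inequalities and the explicit triangular map
formed by conditional quantiles. The generalized $q$-Gaussians are identified as
the only extremal densities by a differential equation along rays, with no
smoothness or strict convexity of the norm.
\end{abstract}

\section{Introduction}

The classical Cram\'er-Rao inequality has two readings. It limits the accuracy
of an estimator, and it singles out the Gaussian as the density of least Fisher
information for a given variance. In the generalizations considered here, the
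part of the Gaussian is played by the generalized $q$-Gaussians
\begin{equation}\label{eq:G}
G_\gamma(x)=\frac1{Z(\gamma)}
\bigl(1-(q-1)\gamma\|x\|^\alpha\bigr)_+^{\frac1{q-1}},
\qquad x\in\R^n,\quad\gamma>0,
\end{equation}
where $\|.\|$ is any norm, $Z(\gamma)$ is a normalizing constant, and the power
is read as $\exp(-\gamma\|x\|^\alpha)$ if $q=1$. These densities are familiar
from nonextensive thermostatistics \cite{Tsallis} and from sharp functional
inequalities \cite{DD,CNV}.

On the estimation side, Barankin \cite{Barankin} and Vajda \cite{Vajda} replaced
the variance by other moments. Bercher \cite[Theorem 1]{B13} allowed a vector
parameter, any norm, and two densities: $f$ for the bias $B_f$, and $g$ for the
moments. For H\"older conjugates $\alpha$ and $\beta$, his main inequality is
\begin{equation}\label{eq:CR1}
E_g\bigl[\|\hat\theta(x)-\theta\|^\alpha\bigr]^{\frac1\alpha}\,
I_\beta[f|g;\theta]^{\frac1\beta}\ \ge\ |n+\nabla_\theta.B_f(\theta)|,
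\qquad
I_\beta[f|g;\theta]=E_g\Bigl[\Bigl\|\frac{\nabla_\theta f}{g}\Bigr\|_*^\beta\Bigr].
\end{equation}
On the side of densities, put $\lambda=n(q-1)+1$ and
\[
m_\alpha[g]=E_g[\|x\|^\alpha],\qquad M_q[g]=\int g^q\dd x,\qquad
\phi_{\beta,q}[g]=E_g\bigl[g^{\beta(q-1)}\|\nabla\ln g\|_*^\beta\bigr].
\]
For $\alpha>1$, $q>\max\{(n-1)/n,\,n/(n+\alpha)\}$ and a continuously
differentiable density $g$ for which these quantities are finite,
\cite[Theorem 2]{B13} states that
\begin{equation}\label{eq:CR2}
m_\alpha[g]^{\frac1\alpha}\,\phi_{\beta,q}[g]^{\frac1{\beta\lambda}}\ \ge\
m_\alpha[G_1]^{\frac1\alpha}\,\phi_{\beta,q}[G_1]^{\frac1{\beta\lambda}},
\end{equation}
with equality only for the densities \eqref{eq:G}. The case $n=1$ is due to
Lutwak, Yang and Zhang \cite{LYZ05}, and the Euclidean case is in
\cite{LLYZ,B12}.

The proofs of \eqref{eq:CR2} known to us use, at least for $q<1$, a generalized
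Stam inequality, usually multiplied by the moment-entropy inequality of
\cite{LYZ07}. Recent variants follow the same scheme \cite{PZ,IPT}. For a
general norm, the Stam inequality is a reformulation of the sharp
Gagliardo-Nirenberg inequalities of Cordero-Erausquin, Nazaret and Villani
\cite{CNV}. Their proof, and its streamlined form in \cite{BCFGG}, use Brenier's
theorem, McCann's almost everywhere Monge-Amp\`ere equation, and an integration
by parts for the Aleksandrov Laplacian of a convex function. Another route
differentiates refined Brunn-Minkowski inequalities along an infimal convolution
\cite{BL,BCFGG}. Our aim is to prove \eqref{eq:CR1} and \eqref{eq:CR2} by one
argument that needs none of these tools. The results and the plan are as
follows.

In section \ref{sec:main} we prove \eqref{eq:CR1} and its equality condition.
The proof keeps the classical core of \cite{B13}, the product rule followed by
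H\"older's inequality, and dispenses with the two preliminary lemmas used there.
The gain at this stage is modest, since \eqref{eq:CR1} contains H\"older's
inequality as a special case. Like the proof in \cite{B13}, the pointwise
statement requires differentiation of the bias under the integral sign. We show
that the conditions listed there do not guarantee this, and we give an almost
everywhere statement under a local integrability condition. We then obtain the
$q$-Cram\'er-Rao inequality of \cite[Corollary 3]{B13},
\begin{equation}\label{eq:qCR}
A[g]:=q\,m_\alpha[g]^{\frac1\alpha}\phi_{\beta,q}[g]^{\frac1\beta}\ \ge\ nM_q[g],
\end{equation}
for $q>0$ and the admissible densities of section \ref{sec:prelim}. For
$q>n/(n+\alpha)$ we find all its extremals, without the strict convexity of the
dual norm assumed in \cite{B13}.

The main simplification is in section \ref{sec:second}. For $q$ in the range of
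\eqref{eq:CR2}, let $G$ be the $q$-Gaussian with the same moment as $g$. We show
directly that
\begin{equation}\label{eq:deficit}
A[g]-A[G]\ \ge\ \min(1,\lambda)\,\bigl(A[g]-nM_q[g]\bigr).
\end{equation}
Thus \eqref{eq:CR2} and its equality case both follow from \eqref{eq:qCR}. There
is no passage through a Stam or Gagliardo-Nirenberg inequality, no smoothing of
$g$, and no analysis of equality for a transport map.

Several ingredients are borrowed. The triangular map is that of Rosenblatt
\cite{Rosenblatt} and Knothe \cite{Knothe}. Combining it with the
arithmetic-geometric mean inequality and an integration by parts is Gromov's
method for the isoperimetric inequality \cite{Gromov}; see \cite{Rioul} for a
use of such changes of variables in information theory. Our estimate
\eqref{eq:transport} is the triangular counterpart of the computation made with
Brenier's map in \cite{CNV}, and transport on the line is used in \cite{LYZ05}.
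For $q\ge1$ we follow the reduction of \cite{B12,B13} and supply the standard
tangent line proof of the moment-entropy bound. Equality in \eqref{eq:qCR} for
Euclidean radial densities is treated in \cite{B12}. What we add is the
arrangement \eqref{eq:deficit}, its justification line by line, and the argument
along rays for nonradial densities and arbitrary norms.

We begin, in section \ref{sec:prelim}, with the notation and an integration by
parts.

\section{Preliminary results}\label{sec:prelim}

Throughout, $1\le\alpha<\infty$ and $\alpha^{-1}+\beta^{-1}=1$. If $\alpha=1$,
then $E_g[|\cdot|^\beta]^{1/\beta}$ is an essential supremum. We agree that
$0^0=1$ and $0\cdot\infty=0$. The dual norm is $\|s\|_*=\sup_{\|v\|\le1}v.s$.
This definition and the scalar H\"older inequality give, for vector functions
$V$ and $S$,
\begin{equation}\label{eq:H}
|E_g[V.S]|\ \le\ E_g\bigl[\|V\|\,\|S\|_*\bigr]\ \le\
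E_g[\|V\|^\alpha]^{\frac1\alpha}E_g[\|S\|_*^\beta]^{\frac1\beta}.
\end{equation}
By the usual equality condition, if the last two members are equal, finite and
nonzero, then $\|V\|\,\|S\|_*=K\|V\|^\alpha$ almost surely for some $K>0$.

The rest of this section is not needed for Theorem \ref{thm:1}. Let $q>0$. We
call a probability density $g$ on $\R^n$ \emph{admissible} if it is continuous,
belongs to $W^{1,1}_{\rm loc}(\Omega)$ where $\Omega=\{g>0\}$, and has finite
$m_\alpha[g]$ and $\phi_{\beta,q}[g]^{1/\beta}$. The Sobolev condition is used
only through a standard consequence: along almost every line parallel to an
axis, and almost every open ray from the origin, $g$ is locally absolutely
continuous in $\Omega$, with derivative given by $\nabla g$. For continuously
differentiable $g$ this is obvious. We use the larger class because $G_\gamma$
need not be continuously differentiable. The score of $g$ is
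\begin{equation}\label{eq:score}
S_g=-\frac{\nabla(g^q)}{g}=-q\,g^{q-2}\nabla g\quad\text{on }\Omega,
\qquad\text{so that}\qquad
E_g[\|S_g\|_*^\beta]^{\frac1\beta}=q\,\phi_{\beta,q}[g]^{\frac1\beta}.
\end{equation}

We call a measurable map $V:\Omega\to\R^n$ \emph{increasing along the axes} if,
for each $i$ and on almost every line parallel to the $i$th axis, the component
$V_i$ is nondecreasing and locally absolutely continuous on each open interval
contained in $\Omega$. Nothing is required of $V_i$ in the other directions.

\begin{lem}\label{lem:ibp}
If $g$ is admissible, $V$ is increasing along the axes and
$E_g[\|V\|^\alpha]<\infty$, then
\[
\int_\Omega g^q\sum_{i=1}^n\partial_iV_i\dd x=E_g[V.S_g].
\]
\end{lem}

\begin{proof}
Fix $i$ and put $w=g^q$. By \eqref{eq:score} and H\"older's inequality,
$\partial_iw$ and $V_i\,\partial_iw$ are integrable on $\Omega$. Hence these
functions, and $g$, are integrable along almost every line parallel to the $i$th
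axis. Let $J$ be a maximal interval of such a line in $\Omega$. Since $w'$ is
integrable on $J$, $w$ has a limit at each end. This limit is zero, by
continuity of $g$ at a finite end and by integrability of $g$ at an infinite
one. The bounded function $v_R=\max(-R,\min(V_i,R))$ therefore gives no boundary
term:
\[
\int_Jw\,V_i'\,\mathbf 1_{\{|V_i|<R\}}=\int_Jw\,v_R'=-\int_Jv_R\,w'.
\]
Let $R\to\infty$, with monotone convergence on the left and dominated
convergence on the right. Then sum over the intervals $J$, integrate over the
lines, and sum over $i$.
\end{proof}

\section{The Cram\'er-Rao inequality for an estimator}\label{sec:main}

We first prove \eqref{eq:CR1}, then comment on its hypotheses, and finally turn
to the case of a location parameter.

\subsection{The main inequality}

Let $\Theta\subseteq\R^n$ be open, and let $f(x;\theta)$ and $g(x;\theta)$ be
probability densities on $X\subseteq\R^k$, jointly measurable in $(x,\theta)$.
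As in \cite{B13}, $f$ is absolutely continuous in $\theta$ with locally
integrable derivatives, that is $f(x;\cdot)\in W^{1,1}_{\rm loc}(\Theta)$, and
$\nabla_\theta f$ vanishes almost everywhere on the set where $g$ does. For an
estimator $\hat\theta:X\to\R^n$, write
\[
V=\hat\theta(x)-\theta,\qquad S=\nabla_\theta f/g,\qquad B_f(\theta)=E_f[V].
\]

\begin{thm}\label{thm:1}
For every norm and every $\alpha\ge1$, inequality \eqref{eq:CR1} holds
\begin{itemize}
\item[(a)] at every $\theta$ where $B_f$ can be differentiated under the
integral sign;
\item[(b)] at almost every $\theta$, if $E_f[\|V\|]$ and the left side of
\eqref{eq:CR1} are locally integrable on $\Theta$. Here $\nabla_\theta.B_f$ is
the distributional divergence, which is then a locally integrable function.
\end{itemize}
At these points, equality holds if for some $K>0$, $g$-almost surely,
\begin{equation}\label{eq:eqcond}
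S=K\|V\|^{\alpha-1}\nabla_V\|V\|,
\end{equation}
the right side being read as $0$ where $V=0$.
\end{thm}

\begin{proof}
The product rule gives $nf+\nabla_\theta.(Vf)=V.\nabla_\theta f$. Integration in
$x$ yields
\begin{equation}\label{eq:id}
n+\nabla_\theta.B_f=E_g[V.S],
\end{equation}
and \eqref{eq:H} proves (a). For (b), test the same product rule against
$\chi\in C_c^\infty(\Theta)$:
\[
\int_\Theta(n\chi-V.\nabla\chi)\,f\dd\theta
=\int_\Theta\chi\,V.\nabla_\theta f\dd\theta .
\]
By the hypotheses and \eqref{eq:H}, both integrands are integrable on
$X\times\Theta$. Fubini's theorem then gives \eqref{eq:id} in the sense of
distributions, and \eqref{eq:H} applies again.

A norm is homogeneous of degree one and $1$-Lipschitz with respect to itself. So
\eqref{eq:eqcond} implies $V.S=K\|V\|^\alpha$ and
$\|S\|_*\le K\|V\|^{\alpha-1}$. The first member of \eqref{eq:H} then equals
$KE_g[\|V\|^\alpha]$ and the last is at most this number, so they are equal.
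\end{proof}

The use of a test function in (b) is the device behind the van Trees inequality
\cite{GL}.

\subsection{Comments on the proof and on the regularity conditions}

Nothing in this subsection is used later. First, the one inequality invoked
above is itself a case of the theorem. Take $n=1$, $X=[-1,1]$, $g=1/2$,
$f=(1+\theta b)/2$ and $\hat\theta=a$, with $a$ and $b$ bounded and odd. At
$\theta=0$, \eqref{eq:CR1} is H\"older's inequality for the restrictions of $a$
and $b$ to $(0,1]$, which are arbitrary bounded functions.

Second, the proof in \cite{B13} begins by differentiating the bias under the
integral sign, so what it establishes is (a). The statement there (we refer to
the arXiv version) lists only conditions on $f$, and these are not sufficient.
Let $g=p$ be the standard normal density, $\hat\theta(x)=x$, and
\[
f(x;\theta)=\frac{p(x)+\theta^2\,p(x-\theta-1/\theta)}{1+\theta^2}
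\quad(\theta\ne0),\qquad f(x;0)=p(x).
\]
Then $f$ is smooth on $\R^2$, $\hat\theta$ is unbiased, and
$\partial_\theta f(x;0)=0$. At $\theta=0$, \eqref{eq:CR1} would read $0\ge1$.

Excluding a null set of parameters does not repair this. Let
$C\subset\Theta=(1,2)$ be compact, nowhere dense and of positive measure. Put
$H_0=0$. For $j\ge1$, let $H_j$ be a smoothed staircase on $[1,2]$, with its
rises outside $C$, such that $|H_j(\theta)-\theta+2^{-j}|<2^{-j-2}$. The
functions $h_j=H_j-H_{j-1}$ are positive, sum to $\theta$, and satisfy $h_j'=0$
on $C$. Let $c_j=2^{j+1}\sup(h_j+|h_j'|)$. Take $f=h_j/c_j$ and $\hat\theta=c_j$
for $x\in[j,j+1)$, and $f=1-\sum_jh_j/c_j$ and $\hat\theta=0$ for $x\in[0,1)$.
Then $f$ is $C^1$ in $\theta$, $\int\sup_\theta|\partial_\theta f|\dd x\le1$,
and $\hat\theta$ is unbiased. With $g\propto e^{-x}/(1+\hat\theta^\alpha)$,
\eqref{eq:CR1} would read $0\ge1$ on all of $C$. Thus the integrability
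hypothesis in (b) cannot simply be dropped. For the classical inequality,
sufficient conditions that do not involve the estimator are given in \cite{FH}.

\subsection{Case of a location parameter and an escort distribution}

For the translates of the escort density $f=g^q/M_q[g]$, the function $S$ at
$\theta=0$ is $S_g/M_q[g]$. Lemma \ref{lem:ibp} now takes the place of
\eqref{eq:id}, so that no interchange of limits has to be assumed.

\begin{cor}\label{cor:q}
For every norm, $\alpha\ge1$, $q>0$ and admissible $g$, the quantity $M_q[g]$ is
finite and \eqref{eq:qCR} holds. If $q>n/(n+\alpha)$, the densities $G_\gamma$
are admissible, and they are exactly the cases of equality.
\end{cor}

\begin{proof}
Lemma \ref{lem:ibp} with $V(x)=x$, followed by \eqref{eq:H}, gives
$nM_q[g]=E_g[x.S_g]\le A[g]$.

Let $q>n/(n+\alpha)$, which is the condition for $m_\alpha[G_\gamma]<\infty$.
The density $G_\gamma$ is continuous, and locally Lipschitz where it is
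positive. Its score is
$q\alpha\gamma Z(\gamma)^{1-q}\|x\|^{\alpha-1}\nabla\|x\|$ almost everywhere,
which has the form \eqref{eq:eqcond} with $V=x$. As in the proof of Theorem
\ref{thm:1}, the members of \eqref{eq:H} are finite and equal. So $G_\gamma$ is
admissible and gives equality.

Conversely, equality in \eqref{eq:qCR} forces
$x.S_g=\|x\|\,\|S_g\|_*=K\|x\|^\alpha$ almost everywhere in $\Omega$, with
$K>0$. For almost every direction $u$, $\|u\|=1$, the function $h(r)=g(ru)$
therefore satisfies
\[
q\,h^{q-2}h'=-Kr^{\alpha-1}\qquad\text{almost everywhere on }\{r>0:h(r)>0\}.
\]
So $h$ decreases on each component of this set, and cannot vanish at the left
end of a component. That end must then be $r=0$. Since some of these rays meet
$\Omega$, we get $g(0)>0$, and on each of them $\{h>0\}$ is a single interval
$[0,R_u)$. Integration gives
\[
g(ru)=g(0)\bigl(1-(q-1)\gamma r^\alpha\bigr)_+^{\frac1{q-1}},
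\qquad\gamma=\frac{K\,g(0)^{1-q}}{q\alpha},
\]
for $r<R_u$. If $R_u$ is finite, both sides vanish at $R_u$ by continuity, and
both remain zero beyond it. As $\gamma$ does not depend on $u$ and $g$ is a
continuous density, $g=G_\gamma$.
\end{proof}

Only the radial derivative of $g$ was used in the converse. This is why the
geometry of the dual unit ball plays no role.

\section{The sharp inequality between moment and Fisher information}
\label{sec:second}

We now come to \eqref{eq:CR2}. The following statement contains
\cite[Theorem 2]{B13}.

\begin{thm}\label{thm:2}
Let $\|.\|$ be any norm on $\R^n$, $n\ge1$, let $\alpha\ge1$, and let
$q>\max\{(n-1)/n,\,n/(n+\alpha)\}$. Every admissible density $g$ satisfies
\eqref{eq:CR2}, with equality if and only if $g=G_\gamma$ for some $\gamma>0$.
\end{thm}

For $q<1$ we shall apply Lemma \ref{lem:ibp} once more, replacing the estimator
$x$ by an estimator $T(x)$ whose law is a $q$-Gaussian. This is the
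Knothe-Rosenblatt map. We include its construction, to make clear that no
regularity theory is involved.

\begin{lem}\label{lem:T}
Let $g$ be a continuous density and $G=G_\gamma$, with $n/(n+\alpha)<q<1$. There
is a map $T$, increasing along the axes, such that $T(x)$ has density $G$ when
$x$ has density $g$, and
\begin{equation}\label{eq:prod}
G(T)\prod_{i=1}^n\partial_iT_i=g\qquad\text{almost everywhere in }\Omega.
\end{equation}
\end{lem}

\begin{proof}
Write $x_{<i}=(x_1,\dots,x_{i-1})$. Factor both densities into conditional
densities, that is, into quotients of successive marginals:
\[
g(x)=\prod_{i=1}^np_i(x_i|x_{<i}),\qquad G(y)=\prod_{i=1}^nP_i(y_i|y_{<i}).
\]
The marginals of $g$ are positive at points of $\Omega$, and we discard the null
set on which one of them is infinite. Those of $G$ are positive, and continuous
by dominated convergence, since $G(y)\le c(1+\|y\|)^{-n-\alpha}$. Define
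$T_1,\dots,T_n$ in turn by
\begin{equation}\label{eq:T}
\int_{-\infty}^{T_i}P_i(t|T_{<i})\dd t=\int_{-\infty}^{x_i}p_i(t|x_{<i})\dd t .
\end{equation}
For $x\in\Omega$ the right side lies in $(0,1)$, because $g$ is positive near
$x$. The left side, as a function of $T_i$, is an increasing $C^1$
diffeomorphism from $\R$ onto $(0,1)$. Hence $T_i$ is a well defined measurable
function of $x_1,\dots,x_i$.

When $x_i$ alone varies, $T_{<i}$ is fixed, and $T_i$ is an increasing $C^1$
function of the right side of \eqref{eq:T}. It is therefore nondecreasing and
locally absolutely continuous, with
$P_i(T_i|T_{<i})\,\partial_iT_i=p_i(x_i|x_{<i})$ almost everywhere. The product
of these $n$ identities is \eqref{eq:prod}.

Finally, let $x$ have density $g$. Given $x_{<i}$, the right side of
\eqref{eq:T} is uniform on $(0,1)$, so $T_i$ has conditional density
$P_i(\cdot|T_{<i})$. Since $T_{<i}$ is a function of $x_{<i}$, induction on $i$
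shows that $T$ has density $\prod_iP_i=G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The hypothesis on $q$ gives $\lambda>0$. The dilation $g\mapsto s^{-n}g(\cdot/s)$
multiplies $m_\alpha^{1/\alpha}$ by $s$ and $\phi_{\beta,q}^{1/\beta}$ by
$s^{-\lambda}$. All the $G_\gamma$, being dilates of $G_1$, thus give equality
in \eqref{eq:CR2}. Choose $G=G_\gamma$ with $m_\alpha[G]=m_\alpha[g]$. Then
\eqref{eq:CR2} is equivalent to $A[g]\ge A[G]$, and $A[G]=nM_q[G]$ by Corollary
\ref{cor:q}. It is enough to prove \eqref{eq:deficit}: by the same corollary,
its right side is nonnegative, and vanishes only if $g$ is one of the densities
\eqref{eq:G}.

\emph{Case $q\ge1$.} Here \eqref{eq:deficit} says that $M_q[g]\ge M_q[G]$, which
is trivial for $q=1$. For $q>1$, write $G^{q-1}=(a-b\|x\|^\alpha)_+$. By
convexity of $t\mapsto t^q$,
\[
g^q-G^q\ \ge\ qG^{q-1}(g-G)\ \ge\ q(a-b\|x\|^\alpha)(g-G),
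\]
where the second step uses $g-G\ge0$ on the set where $G=0$. The last expression
has integral zero, because $g$ and $G$ have the same mass and the same moment.

\emph{Case $q<1$.} Take $T$ from Lemma \ref{lem:T}. Since $\lambda+n(1-q)=1$,
the weighted arithmetic-geometric mean inequality for the numbers
$1,\partial_1T_1,\dots,\partial_nT_n$ gives
\[
\Bigl(\frac g{G(T)}\Bigr)^{1-q}=\prod_{i=1}^n(\partial_iT_i)^{1-q}
\ \le\ \lambda+(1-q)\sum_{i=1}^n\partial_iT_i .
\]
Multiply by $g^q$ and integrate over $\Omega$. As $T$ has density $G$, the left
side becomes $E_g[G(T)^{q-1}]=M_q[G]$, and moreover
$E_g[\|T\|^\alpha]=m_\alpha[G]=m_\alpha[g]$. Lemma \ref{lem:ibp} and
\eqref{eq:H} then yield
\begin{equation}\label{eq:transport}
M_q[G]\ \le\ \lambda M_q[g]+(1-q)E_g[T.S_g]\ \le\ \lambda M_q[g]+(1-q)A[g].
\end{equation}
Multiplied by $n$, this reads $A[G]\le\lambda\,nM_q[g]+(1-\lambda)A[g]$, which
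is \eqref{eq:deficit}.
\end{proof}

Each restriction on $q$ has a visible role: $q>n/(n+\alpha)$ gives $G$ a finite
moment, and $q>(n-1)/n$ makes the weight $\lambda$ positive. Note also that the
passage to Gagliardo-Nirenberg inequalities uses the function $g^{q-1/\alpha}$,
whose exponent can be zero or negative in the range of the theorem when
$\beta>n$. These values need no separate treatment here.

\section{Conclusions}

Both generalized Cram\'er-Rao inequalities of \cite{B13} come from pairing an
estimator with a score and applying the scalar H\"older inequality. An arbitrary
estimator gives \eqref{eq:CR1}, under either regularity condition of Theorem
\ref{thm:1}. For admissible densities, the estimator $x$ gives \eqref{eq:qCR}
and, with a tangent line, the sharp inequality \eqref{eq:CR2} for $q\ge1$. The
conditional quantile estimator $T$ supplies the remaining range
$\max\{(n-1)/n,\,n/(n+\alpha)\}<q<1$. By \eqref{eq:deficit}, the cases of
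equality are decided by the estimator $x$ alone. The same comparison would
transfer any stability estimate for \eqref{eq:qCR} to \eqref{eq:CR2}, a question
we have not pursued.

\end{document}
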